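# On the period of circulant preconditioners for time-parallel optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParaDiag preconditions the optimality system of a tracking problem on $[0,T]$ by a periodic problem, twisted by a unimodular parameter $\alpha$. We ask whether the period should equal the horizon. We use implicit Euler, distributed control with regularization parameter $\gamma$, and a spatial matrix that need not be normal. For the usual period and every spatial matrix, we confine the preconditioned eigenvalues to an explicit region around a circle. For dissipative matrices, we find the exact worst-case GMRES convergence factor in the limit of small time steps. It depends only on $T/\sqrt\gamma$ and decreases from $1$ to $\sqrt2-1$. We then lengthen the period by zero padding. When horizon and padding are both long compared with $\sqrt\gamma$, this factor approaches $3-2\sqrt2=(\sqrt2-1)^2$, even if the padding is a vanishing fraction of the horizon. For self-adjoint dissipative problems, the mean of the solves with $\alpha=\pm\mathrm i$ achieves $3-2\sqrt2$ for every horizon and time step. In the small-step limit, no fixed linear combination of padded or unpadded solves has a better worst case.

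## 1. Introduction

This paper concerns the tracking problem

$$\min_{y,u}\ \frac12\int_0^T\|y-y_{\rm d}\|^2\,dt+\frac\gamma2\int_0^T\|u\|^2\,dt,\qquad y'=-Ky+u,\quad y(0)=y_{\rm init},$$

with $K\in\mathbb C^{M\times M}$ and $\gamma>0$. Norms are Euclidean unless marked otherwise. We call $K$ *dissipative* if $K+K^*\succeq0$. In terms of $\lambda=-\sqrt\gamma\,u$, the optimality system is

$$y'=-Ky-\frac{\lambda}{\sqrt\gamma},\qquad \lambda'=K^*\lambda+\frac{y_{\rm d}-y}{\sqrt\gamma},\qquad y(0)=y_{\rm init},\quad\lambda(T)=0.\tag{1.1}$$

Wu and Zhou [21] precondition the discretized system by its time-periodic counterpart, which the FFT splits into independent spatial problems. Bouillon, Samaey, and Meerbergen [2] extend this to alpha-circulant preconditioners $P(\alpha)$ with $|\alpha|=1$, and to arbitrary $K$. For self-adjoint positive definite $K$ and $\alpha=-1$, they place the eigenvalues in the right half of the disk $|\theta-\frac12|\le\frac12$. They deduce a GMRES factor of $1/2$, up to an eigenvector condition number. For other $K$ their evidence is numerical. They also suggest combining several values of $\alpha$ through the interpolation technique of [14].

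These preconditioners tie the period to the horizon, although the FFT does not require it. We ask: *what is gained by a longer period?* The answer is that, for long horizons, a short extension squares the worst-case convergence factor. The same analysis settles the non-self-adjoint dissipative case for $P(\alpha)$ itself. It also shows that interpolation in $\alpha$ is a way of lengthening the period, and determines the best factor that interpolation can achieve.

Section 2 treats the usual period, with an eigenvalue region for all $K$ and a sharp GMRES factor for dissipative $K$. Section 3 introduces the longer period and proves the upper and lower bounds involving $3-2\sqrt2$. Section 4 derives iteration counts that are independent of the number of time steps, and Section 5 concludes. None of our bounds contains an eigenvector condition number. The paper is theoretical and reports no experiments.

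We finish by describing the closest other work. Fung and Hon [6] and Heinzelreiter and Pearson [11] prove clustering results for circulant-type control preconditioners. Garai [8] studies the endpoint map of Section 2.2 for the heat equation and shows that it is nonexpansive. Our main tool is an additional bound on its angle. Embedding in a larger circulant and summing alpha-circulants are known devices for Toeplitz systems [10, 3], where they were analyzed through clustering.

Other constructions provide the rates to compare against. Rotated block-diagonal preconditioners [12, 7] need one batch of parallel solves per iteration. Their ideal spectrum lies on $1+\mathrm i[-1,1]$, which corresponds to the factor $\sqrt2-1$. Matching Schur complement approximations [17] have spectrum in $[\frac12,1]$, but they and their time-parallel versions [15] need a forward and a backward solve in succession. To our knowledge, the factor $3-2\sqrt2$ has not previously been established with a single batch. For $K\ne K^*$, our spatial solves couple state and adjoint, as in [2], and are therefore larger than in those methods.

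## 2. ParaDiag with the usual period

We recall the method in Section 2.1 and reduce it to a problem at the two endpoints in Section 2.2. Sections 2.3 and 2.4 then treat eigenvalues and GMRES.

### 2.1. Existing method

Take $L\ge3$ steps of size $\tau=T/L$, and put

$$n=L-1,\qquad g=\tau/\sqrt\gamma,\qquad E=I+\tau K.$$

The implicit-Euler system of [2] is $Ax=b$, where $x=(y_1,\dots,y_n,\lambda_1,\dots,\lambda_n)$ and the rows are

$$Ey_l-y_{l-1}+g\lambda_l=f_l,\qquad E^*\lambda_l-\lambda_{l+1}-gy_l=h_l,\tag{2.1}$$

for $1\le l\le n$, with $y_0=\lambda_{n+1}=0$. For (1.1), we have $f_1=y_{\rm init}$, $f_l=0$ for $l>1$, and $h_l=-g\,y_{\rm d}(l\tau)$.

The preconditioner $P(\alpha)=P_n(\alpha)$ consists of the same rows, closed by

$$y_0=\alpha y_n,\qquad \lambda_{n+1}=\bar\alpha\lambda_1 .$$

We assume $|\alpha|=1$ throughout. A scaled FFT in time turns $P(\alpha)$ into $n$ independent blocks

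$$\begin{bmatrix}d_lI+\tau K&gI\\-gI&\bar d_lI+\tau K^*\end{bmatrix},\tag{2.2}$$

where the $d_l$ are the eigenvalues of the alpha-circulant difference matrix [2].

Both $A$ and $P(\alpha)$ have the form $\left[\begin{smallmatrix}X&gI\\-gI&X^*\end{smallmatrix}\right]$. Such a matrix is invertible, since its Gram matrix is $\operatorname{diag}(X^*X,XX^*)+g^2I$.

### 2.2. Reduction to the endpoints

Consider (2.1) on $j\ge1$ steps with $f=h=0$ and with prescribed values $y_0$ and $\lambda_{j+1}$. Define the *endpoint map*

$$S_j:(y_0,\lambda_{j+1})\mapsto(y_j,\lambda_1),$$

and set $S_0=I$. Let $U$ insert a vector of $\mathbb C^{2M}$ into the positions $(f_1,h_n)$, and let $V^*x=(y_n,\lambda_1)$. Then $U$ and $V$ are isometries, and

$$S_n=V^*A^{-1}U,\qquad P(\alpha)=A-UD_\alpha V^*,\qquad D_\alpha=\operatorname{diag}(\alpha I,\bar\alpha I).$$

**Lemma 2.1.** *Suppose $Q=(A-UGV^*)^{-1}$ exists. Then $\Theta=(I-GS_n)^{-1}$ exists, and*

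$$AQ=I+U\Theta GV^*A^{-1},\qquad AQU=U\Theta.\tag{2.3}$$

*In particular, every eigenvalue of $AQ$ is $1$ or an eigenvalue of $\Theta$.*

*Proof.* The matrix $Q^{-1}A^{-1}=I-UGV^*A^{-1}$ has the same determinant as $I-GS_n$. The Woodbury formula gives the first identity, and $I+\Theta GS_n=\Theta$ gives the second. ∎

We use GMRES with right preconditioning. Its residuals satisfy $\|r^k\|=\min_{p\in\mathbb P_k}\|p(AQ)r^0\|$, where $\mathbb P_k$ is the set of polynomials of degree at most $k$ with $p(0)=1$. By (2.3), the initial guess $x^0=Qb$ puts $r^0$ in the range of $U$, after which GMRES acts exactly as it would on $\Theta$.

For a class $\mathcal K$ of matrices of all sizes, we therefore define

$$e_k(Q,\mathcal K)=\sup\bigl\{\|r^k\|/\|r^0\|:\ K\in\mathcal K,\ 0\ne r^0\in\operatorname{ran}U\bigr\}.$$

We write $\mathcal K_{\rm d}$ for the dissipative matrices and $\mathcal K_{\rm s}$ for the self-adjoint ones among them.

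Call a matrix $N$ *$\beta$-sectorial* if every nonzero value of $v^*Nv$ has its argument in $[-\beta,\beta]$. Put

$$\eta=\operatorname{arsinh}g,\qquad \beta_j=2\arctan e^{-(j-1)\eta},\qquad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix},$$

so that $\cot\beta_j=\sinh((j-1)\eta)$.

**Theorem 2.2.** *Let $j\ge1$. For every $K$, the matrix $N_j=J^*S_j$ is $\beta_j$-sectorial. If $K$ is dissipative, then also $\|S_j\|\le1$.*

*Proof.* See Appendix A. ∎

### 2.3. Eigenvalue regions

For $0\le\phi<\pi$ and $0\le\beta<\pi/2$, define the following sets, where $\arg0=0$:

$$\Sigma_\phi=\{w:|w|\le1,\ |\arg w|\le\phi\},\qquad \mathcal B_\beta=\{\mu:-\mu^2\in\Sigma_{2\beta}\},\qquad \mathcal C_\beta=\Bigl\{\frac1{1-\mu}:\mu\in\mathcal B_\beta\Bigr\}.$$

The set $\mathcal B_\beta$ is a double sector of half-angle $\beta$ around the imaginary axis. As $\tau\to0$ with $T$ and $\gamma$ fixed, $\beta_n$ tends to

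$$\beta_*=2\arctan e^{-T/\sqrt\gamma}.$$

**Theorem 2.3.**

(a) *For every $K$, each eigenvalue $\theta$ of $AP(\alpha)^{-1}$ satisfies*

$$\Bigl|\,|\theta-\tfrac12|^2-\tfrac14\Bigr|\le\frac{|\operatorname{Im}\theta|}{\sinh((n-1)\eta)}.\tag{2.4}$$

(b) *If $K$ is dissipative, then also $\operatorname{Re}\theta\ge\frac12$, and so $\theta\in\mathcal C_{\beta_n}$.*

(c) *Fix $T$, $\gamma$, and $\alpha$. Every boundary point of $\mathcal C_{\beta_*}$ is a limit, as $\tau\to0$, of eigenvalues of $\Theta$ for suitable dissipative matrices $K_\tau$.*

*Proof.* The matrix $Z=D_\alpha J$ is unitary, and $Z^*=-Z$. Hence

$$W:=-(D_\alpha S_n)^2=(ZN_nZ^*)N_n\tag{2.5}$$

is a product of two $\beta_n$-sectorial matrices. By Lemma 2.1, $\mu=1-1/\theta$ is zero or an eigenvalue of $D_\alpha S_n$. Lemma D.1 gives $|\arg(-\mu^2)|\le2\beta_n$, that is, $|\operatorname{Re}\mu|\le\tan\beta_n\,|\operatorname{Im}\mu|$. This is (2.4), because

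$$|\theta|^2\mu=|\theta-\tfrac12|^2-\tfrac14+\mathrm i\operatorname{Im}\theta.$$

For dissipative $K$ we have $|\mu|\le1$, which is equivalent to $\operatorname{Re}\theta\ge\frac12$. Part (c) is proved in Appendix B. ∎

### 2.4. Interpreting the eigenvalue results

In the example of [2] with $T=1$, $\gamma=10^{-5}$, and $L=128$, the eigenvalues lie near the rim of the semidisk. For those parameters, the denominator in (2.4) exceeds $10^{89}$. Inequality (2.4) holds for any $K$, including non-normal and unstable ones.

To pass from eigenvalues to GMRES, we need one function. For $0<\phi<\pi$, put $c=1-\phi/\pi$ and define

$$F(\phi)=\frac{1-t}{1+t},\quad t=\sqrt{\frac{v^2-c^2}{1-c^2}},\quad\text{where } v\in(c,1)\text{ solves }\operatorname{artanh}v=c\operatorname{artanh}\frac cv.\tag{2.6}$$

Set $F(0)=3-2\sqrt2$. By Lemma D.2, $F$ is continuous and increasing. At $\phi=\pi/2$ we find $v=1/\sqrt3$ and $F=1/2$, which is the constant of [2].

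**Theorem 2.4.**

(a) *Let $\beta<\pi/2$ and $F(2\beta)^{1/2}<\rho<1$. There is a constant $\kappa$, depending only on $\beta$ and $\rho$, such that whenever $\beta_n\le\beta$,*

$$e_k(P(\alpha)^{-1},\mathcal K_{\rm d})\le\kappa\rho^k\qquad\text{for all }k.$$

(b) *For fixed $T$, $\gamma$, $\alpha$, and every $k$,*

$$\liminf_{\tau\to0}e_k(P(\alpha)^{-1},\mathcal K_{\rm d})\ge F(2\beta_*)^{k/2}.$$

*Proof.* By Lemma D.2, the set $\mathcal C_\beta$ has convergence factor $F(2\beta)^{1/2}$. Let $\Gamma$ be the curve that Lemma D.3(a) provides for this set. For $\theta\in\Gamma$ and $\mu=1-1/\theta$, we have

$$(\theta-\Theta)^{-1}=\theta^{-1}(I-D_\alpha S_n)(\mu+D_\alpha S_n)(\mu^2+W)^{-1},$$

with $W$ from (2.5). The points $-\mu^2$ form a fixed compact set outside $\Sigma_{2\beta}$. Lemma D.1 therefore bounds this resolvent in terms of $\beta$ and $\rho$ alone, and Lemma D.3(a) gives (a). Part (b) follows from Theorem 2.3(c) and Lemma D.3(b). ∎

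Thus $F(2\beta_*)^{1/2}$ is the exact worst-case factor in the small-step limit, for every $\alpha$. It tends to $\sqrt2-1$ as $T/\sqrt\gamma\to\infty$.

As $T/\sqrt\gamma\to0$, we have $c\sim2T/(\pi\sqrt\gamma)$ in (2.6), and $v/c$ tends to the positive root $\xi$ of $\xi\tanh\xi=1$. Consequently,

$$1-F(2\beta_*)^{1/2}\sim\frac2\pi\sqrt{\xi^2-1}\,\frac T{\sqrt\gamma}\approx0.42\,\frac T{\sqrt\gamma}.$$

So the robustness of $\alpha=-1$ for small $T$, found in [2] for self-adjoint problems, does not extend to all dissipative problems. No other fixed $\alpha$ restores it.

## 3. ParaDiag with a longer period

Section 3.1 defines the preconditioner, and Sections 3.2 and 3.3 analyze it. Section 3.4 relates it to interpolation and proves a matching lower bound.

### 3.1. A new preconditioner

Let $m\ge0$, and let $R$ restrict a state–adjoint pair on $n+m$ steps to the first $n$ steps. We propose the approximate inverse

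$$Q_m(\alpha)=R\,P_{n+m}(\alpha)^{-1}R^*.$$

The existing method is the case $m=0$.

> **Algorithm 1.** Padded ParaDiag for $Ax=b$.
>
> **Input:** $K$, $b$, $m\ge0$, and $\alpha$ with $|\alpha|=1$. **Output:** an approximation to $x$.
>
> Run right-preconditioned GMRES from $x^0=Q_m(\alpha)b$. To apply $Q_m(\alpha)$ to $(f,h)$:
>
> 1. Append $m$ zero blocks to $f$ and to $h$.
> 2. Apply the scaled FFT of length $n+m$ in time.
> 3. Solve the $n+m$ systems (2.2) in parallel.
> 4. Transform back, and discard the last $m$ blocks of both variables.

**Lemma 3.1.** *We have $Q_m(\alpha)=(A-UGV^*)^{-1}$ with $G=\operatorname{diag}(\alpha I,I)\,S_m\operatorname{diag}(I,\bar\alpha I)$.*

*Proof.* The case $m=0$ is clear. For $m\ge1$, the vector $P_{n+m}(\alpha)^{-1}R^*b$ solves the homogeneous equations on the last $m$ steps. Hence $(y_{n+m},\lambda_{n+1})=S_m(y_n,\bar\alpha\lambda_1)$. Since $y_0=\alpha y_{n+m}$, this gives $(y_0,\lambda_{n+1})=G(y_n,\lambda_1)$. The first $n$ steps then read $(A-UGV^*)Q_m(\alpha)b=b$. ∎

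### 3.2. Eigenvalue regions

Define $\mathcal S_\phi=\{1/(1+w):w\in\Sigma_\phi\}$. Then $\mathcal S_0=[\frac12,1]$, and $\mathcal S_{\pi/2}$ is the semidisk of [2].

**Theorem 3.2.** *Let $m\ge1$ and $\beta_n+\beta_m\le\phi<\pi$.*

(a) *For every $K$, each eigenvalue $\theta$ of $AQ_m(\alpha)$ satisfies $|\arg(1/\theta-1)|\le\phi$. If $K$ is dissipative, then $\theta\in\mathcal S_\phi$.*

(b) *For $F(\phi)<\rho<1$, there is a constant $\kappa$, depending only on $\phi$ and $\rho$, such that*

$$e_k(Q_m(\alpha),\mathcal K_{\rm d})\le\kappa\rho^k\qquad\text{for all }k.$$

*Proof.* Let $Z=\operatorname{diag}(\alpha I,I)J=J\operatorname{diag}(I,\alpha I)$, which is unitary. Lemmas 2.1 and 3.1 give $\Theta=(I+W)^{-1}$, where now

$$W=-GS_n=(ZN_mZ^*)N_n.$$

Theorem 2.2 and Lemma D.1 yield (a). For (b), write

$$(\theta-\Theta)^{-1}=\theta^{-1}(I+W)(W-w)^{-1},\qquad w=1/\theta-1.$$

Lemma D.1 bounds this uniformly on the curve of Lemma D.3(a). The convergence factor of $\mathcal S_\phi$ is $F(\phi)$ by Lemma D.2. ∎

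### 3.3. Interpreting the eigenvalue results

Theorem 3.2 has two consequences.

- **The semidisk returns.** If $\sinh((n-1)\eta)\sinh((m-1)\eta)\ge1$, then $\beta_n+\beta_m\le\pi/2$. The inclusion and the factor $1/2$ of [2] then hold for every dissipative $K$, including skew-adjoint advection matrices. For any horizon, a large enough $m$ meets this condition.
- **For long horizons, the factor is squared.** Let $m\tau\to T'$ as $\tau\to0$, so that $\beta_m\to2\arctan e^{-T'/\sqrt\gamma}$. As $T/\sqrt\gamma$ and $T'/\sqrt\gamma$ grow, the factor tends to $3-2\sqrt2$, against $\sqrt2-1$ without padding. The relative extra work $T'/T$ may tend to zero.

Table 1 evaluates (2.6). Its first row is sharp by Theorem 2.4, and its other rows are upper bounds.

| $T/\sqrt\gamma$ | $0.1$ | $\operatorname{arsinh}1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| $m=0$ | 0.96 | 0.71 | 0.53 | 0.44 | 0.41 |
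| $m=n$ | 0.92 | 0.50 | 0.28 | 0.19 | 0.17 |
| $T'\to\infty$ | 0.48 | 0.33 | 0.23 | 0.18 | 0.17 |

*Table 1. Worst-case factors for dissipative $K$ as $\tau\to0$, rounded to two decimals.*

For an example with a finite time step, take $T=2$, $\gamma=5\cdot10^{-5}$, and $L=1000$, one of the settings in [2]. Then $\eta\approx0.279$, and $m=12$ gives $\beta_n+\beta_m<0.1$. Twelve extra solves, next to the existing 999, lower the guaranteed factor from about $0.41$ to below $0.2$.

### 3.4. Combining several values of $\alpha$

The technique of [14] interpolates solves at the $d$th roots of unity and evaluates the interpolant at $\alpha=0$. This amounts to taking their mean. Since $P(0)=A$, one might hope to recover $A^{-1}$ as $d\to\infty$. The next identity, of the kind used in [3], shows what is computed instead.

**Lemma 3.3.** *For every $d\ge1$,*

$$\frac1d\sum_{\omega^d=\alpha}P(\omega)^{-1}=Q_{(d-1)n}(\alpha).$$

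*Proof.* Extend $P(\omega)^{-1}b$ to $dn$ steps by $(y_{l+n},\lambda_{l+n})=\bar\omega(y_l,\lambda_l)$. The extension solves a system with matrix $P_{dn}(\alpha)$, whose right-hand side is $\bar\omega^jb$ on the $j$th group of $n$ steps, $0\le j<d$. Averaging over $\omega$ removes the right-hand side on all groups except $j=0$. ∎

For self-adjoint problems, two nodes suffice for every horizon. Put

$$Q_\star=\tfrac12\bigl(P(\mathrm i)^{-1}+P(-\mathrm i)^{-1}\bigr)=Q_n(-1).$$

**Theorem 3.4.** *Let $K=K^*\succeq0$. For all $T,\gamma>0$ and $L\ge3$, the eigenvalues of $AQ_\star$ lie in $[\frac12,1]$. Moreover,*

$$e_k(Q_\star,\mathcal K_{\rm s})\le2(3-2\sqrt2)^k.$$

*Proof.* A unitary diagonalization of $K$ reduces the problem to real scalar $K\ge0$. The homogeneous equations are then invariant under $(y_l,\lambda_l)\mapsto(-\lambda_{n+1-l},y_{n+1-l})$. This says that $S_n$ commutes with $J$, so

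$$S_n=\begin{bmatrix}s&-s'\\s'&s\end{bmatrix},\qquad s,s'\in\mathbb R.$$

Theorem 2.2 gives $s^2+s'^2\le1$. In Lemma 3.1 we get $G=-S_n^\top$, and therefore $\Theta=(1+s^2+s'^2)^{-1}I$. The full matrix $\Theta$ is thus Hermitian with spectrum in $[\frac12,1]$. The Chebyshev bound for this interval completes the proof. ∎

Nine iterations therefore always reduce the residual by a factor $10^{-6}$. For real $K$ and $b$, we have $Q_\star b=\operatorname{Re}(P(\mathrm i)^{-1}b)$. An implementation in complex arithmetic only has to set $\alpha=\mathrm i$ and discard the imaginary part. It does give up the conjugate symmetry that can halve the number of solves when $\alpha=\pm1$.

More nodes, other weights, and other padding lengths cannot improve the factor.

**Theorem 3.5.** *Fix $T$, $\gamma$, unimodular nodes $\alpha_1,\dots,\alpha_d$, and complex weights $c_1,\dots,c_d$ with sum $1$. Let the integers $m_j\ge0$ satisfy $m_j\tau\to T_j\in[0,\infty)$ as $\tau\to0$. Then $Q=\sum_jc_jQ_{m_j}(\alpha_j)$ satisfies*

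$$\liminf_{\tau\to0}e_k(Q,\mathcal K_{\rm s})\ge(3-2\sqrt2)^k\qquad\text{for every }k.$$

*Proof.* See Appendix C. ∎

The normalization loses nothing, since GMRES is invariant under scaling of $Q$, and weights with sum zero give a singular $Q$ by (2.3).

The proof also shows that, for scalar $K=0$, the trace of $\Theta$ tends to $1$ uniformly in $\alpha$. Every mean of the $P(\omega)^{-1}$ therefore leaves an eigenvalue with real part at most $\frac12+o(1)$ as $\tau\to0$, uniformly in $d$. Hence the interpolation scheme does not yield a direct solver.

## 4. Parallel-scaling analysis for dissipative problems

In [2], weak scalability is predicted from limits of eigenvalues, assuming that one application of the preconditioner scales well. Under that assumption, what remains to be proved is a bound on the iteration count. We give one in terms of the error. Write $\|x\|_g=\sqrt g\,\|x\|$ for the discrete $L^2$ norm, with time measured in units of $\sqrt\gamma$.

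**Theorem 4.1.** *Let $K$ be dissipative and $L\ge3$. The iterates of Algorithm 1 for problem (1.1) satisfy*

$$\|x-x^k\|_g\le\kappa\rho^k\bigl(\|y_{\rm init}\|+\|y_{\rm d}\|_g\bigr)$$

*with $\rho<1$, in each of the following cases.*

(a) *$m=0$ and $T/\sqrt\gamma\ge s_0>0$. Here $\kappa$ and $\rho$ depend only on $s_0$.*

(b) *$m\ge1+3/\eta$. Here $\kappa$ and $\rho$ are absolute constants.*

*Proof.* In case (a), concavity of $\operatorname{arsinh}$ gives

$$(n-1)\eta\ge\frac L3\operatorname{arsinh}\frac{s_0}L\ge\operatorname{arsinh}\frac{s_0}3.$$

In case (b), $\beta_n+\beta_m\le\pi/2+2e^{-3}$. Theorems 2.4 and 3.2 thus bound $\|r^k\|/\|r^0\|$ with constants of the stated kind. Lemma D.1 at $w=-1$ likewise bounds $\|\Theta\|$. In case (a), we use $\Theta=(I+D_\alpha S_n)(I+W)^{-1}$ for this.

Identity (A.2) below and $\|N_n\|\le1$ give $\|A^{-1}U\|\le g^{-1/2}$. Since $r^k\in\operatorname{ran}U$, it follows that $\|x-x^k\|_g\le\|r^k\|$.

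It remains to bound $r^0$. Let $\Pi$ swap the state and adjoint halves of a vector. Then $A^*=\Pi A\Pi$, and $\Pi V$ equals $U$ up to the order of its block columns. Hence $\|V^*A^{-1}\|=\|A^{-1}U\|$. From (2.3), $\|G\|\le1$, and $b=U(y_{\rm init},0)-g(0,y_{\rm d})$, we obtain

$$\|r^0\|\le\|\Theta\|\,\|V^*A^{-1}b\|\le\|\Theta\|\bigl(\|y_{\rm init}\|+\|y_{\rm d}\|_g\bigr).\qquad∎$$

This covers both scaling regimes of [2], increasing $T$ and decreasing $\tau$, uniformly in the spatial discretization.

## 5. Conclusions

The endpoint map of the implicit-Euler tracking system has an angle bound that is independent of the spatial matrix. This gives the exact small-step worst-case factor of ParaDiag for dissipative problems. It also shows that, for long horizons, a slightly longer period squares that factor. The value $3-2\sqrt2$ is the best that fixed combinations of these periodic solves can achieve. For self-adjoint dissipative problems, the nodes $\pm\mathrm i$ achieve it for every horizon.

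The lower bound concerns only this family of preconditioners. We have not determined the best factor within the family for non-self-adjoint problems with short horizons. Terminal costs, localized controls, and inexact spatial solves are also left for future work.

## Appendix A. Proof of Theorem 2.2

We track the pairing of state and adjoint. Its monotonicity is a classical tool for symplectic products and Riccati equations [16, 1].

Let $(y_l,\lambda_l)$ solve the homogeneous equations on $j$ steps, with $v=(y_0,\lambda_{j+1})$. Put $p_l=y_l^*\lambda_{l+1}$ and $q_l=y_l^*E^*\lambda_l$. From (2.1),

$$p_{l-1}=q_l+g\|\lambda_l\|^2,\qquad p_l=q_l-g\|y_l\|^2.\tag{A.1}$$

All $p_l$ and $q_l$ therefore have the same imaginary part $c$. Since $N_jv=(\lambda_1,-y_j)$,

$$v^*N_jv=p_0-\bar p_j=g\sum_{l=1}^j\bigl(\|y_l\|^2+\|\lambda_l\|^2\bigr)+2\mathrm ic.\tag{A.2}$$

**The angle.** If $c=0$ or $j=1$, then (A.2) suffices. Otherwise, scale $v$ so that $|c|=1$, and write $\operatorname{Re}q_l=\sinh u_l$. By (A.1), $u_1\ge\dots\ge u_j$.

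Fix $1\le l<j$ and let $s=\operatorname{Re}p_l$. By (A.1) and the Cauchy–Schwarz inequality,

$$(\sinh u_l-s)(s-\sinh u_{l+1})=g^2\|y_l\|^2\|\lambda_{l+1}\|^2\ge g^2(s^2+1).$$

With $a=(u_l+u_{l+1})/2$ and $\delta=(u_l-u_{l+1})/2\ge0$, this reads

$$(1+g^2)s^2-2s\sinh a\cosh\delta+\sinh^2a-\sinh^2\delta+g^2\le0.$$

The discriminant of this quadratic in $s$ must be nonnegative. It equals

$$4(\sinh^2a+1+g^2)(\sinh^2\delta-g^2),$$

so $\delta\ge\eta$. Summing over $l$ gives $u_1-u_j\ge2(j-1)\eta$. Therefore

$$\operatorname{Re}v^*N_jv\ge\sinh u_1-\sinh u_j\ge2\sinh\frac{u_1-u_j}2\ge\sinh((j-1)\eta)\,|\operatorname{Im}v^*N_jv|.$$

**The norm.** Let $K$ be dissipative. Multiply the two homogeneous equations by $y_l^*$ and $\lambda_l^*$, add them, and take real parts. The terms containing $g$ cancel, leaving

$$\|y_l\|^2+\|\lambda_l\|^2\le\operatorname{Re}(y_l^*y_{l-1}+\lambda_l^*\lambda_{l+1}).$$

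Hence $\|y_l\|^2+\|\lambda_l\|^2\le\|y_{l-1}\|^2+\|\lambda_{l+1}\|^2$. Summing over $l$ gives $\|S_jv\|\le\|v\|$. ∎

## Appendix B. Proof of Theorem 2.3(c)

**The small-step limit.** Rescale time so that $\gamma=1$. For a continuous dissipative coefficient $K(t)$, let $\Phi$ be the solution operator over $[0,T]$ of

$$\begin{bmatrix}y\\\lambda\end{bmatrix}'=\mathcal H\begin{bmatrix}y\\\lambda\end{bmatrix},\qquad\mathcal H=\begin{bmatrix}-K&-I\\-I&K^*\end{bmatrix}.$$

The quantity $\|y\|^2-\|\lambda\|^2$ is nonincreasing. Hence $\Phi_{22}$ is invertible, and the map $(y(0),\lambda(T))\mapsto(y(T),\lambda(0))$ is the contraction

$$S[K]=\begin{bmatrix}\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{21}&\Phi_{12}\Phi_{22}^{-1}\\-\Phi_{22}^{-1}\Phi_{21}&\Phi_{22}^{-1}\end{bmatrix}.\tag{B.1}$$

In particular, $\|\Phi_{22}^{-1}\|\le1$. For constant $K$, the discrete step $(y_{l-1},\lambda_l)\mapsto(y_l,\lambda_{l+1})$ equals $I+\tau\mathcal H+O(\tau^2)$. So $S_n\to S[K]$ as $\tau\to0$.

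Let $\mathcal E$ be the closure of the set of eigenvalues of $D_\alpha S[K]$, over all constant dissipative $K$. Parts (a) and (b) give $\mathcal E\subset\mathcal B:=\mathcal B_{\beta_*}$. By continuity of eigenvalues and a diagonal argument, it suffices to prove $\partial\mathcal B\subset\mathcal E$.

Replacing $K$ by $K+\mathrm i\zeta I$, with $\zeta$ real, multiplies $\Phi$ by $\omega=e^{-\mathrm i\zeta T}$. It therefore replaces $D_\alpha S[K]$ by a matrix similar to $D_{\alpha\omega}S[K]$. Thus $\mathcal E$ does not depend on $\alpha$, and $\mathcal E=-\mathcal E$.

**The circular arcs.** For scalar $K=0$, the solution operator over a time $t$ is

$$H(t)=\begin{bmatrix}\cosh t&-\sinh t\\-\sinh t&\cosh t\end{bmatrix}.$$

Then $D_\alpha S[0]$ is unitary, with determinant $1$ and trace $2\operatorname{Re}\alpha\,\operatorname{sech}T$. Since $\operatorname{sech}T=\sin\beta_*$, its eigenvalues fill both arcs of $\partial\mathcal B$ as $\alpha$ varies.

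It remains to show that, for each $\chi>0$, the two points

$$\mu_\pm=e^{-\chi}(\operatorname{sech}T\pm\mathrm i\tanh T)$$

belong to $\mathcal E$. We use advection around a circle with localized damping. This is Howland's device for making a time-dependent problem autonomous [13].

**Damped advection.** Let $a\ge0$ be a $T$-periodic trigonometric polynomial with $\int_0^Ta=\chi$. Let $\mathcal T_M(a)\succeq0$ be the $M\times M$ Toeplitz matrix with symbol $a$. The matrix

$$K_M=\Lambda+\mathcal T_M(a),\qquad\Lambda=\operatorname{diag}(2\pi\mathrm ij/T)_{j=1}^M,$$

is dissipative. Multiplying $y$ and $\lambda$ by $e^{t\Lambda}$ replaces $K_M$ by the time-dependent coefficient $\mathcal T_M(a(\cdot+t))$. This leaves $\Phi$ unchanged, since $e^{T\Lambda}=I$.

Now wrap the bands of this Toeplitz matrix around to obtain a circulant. As $M\to\infty$, the change is $O(1)$ in the Frobenius norm, uniformly in $t$, and both matrices have spectral norm at most $\max a$. By Duhamel's formula and (B.1), $S$ also changes by $O(1)$ in the Frobenius norm. So does each fixed power of $S$, whose trace therefore changes by $O(\sqrt M)$.

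The circulants have common orthonormal eigenvectors, with eigenvalues $a(t+jT/M)$. Consequently, for every integer $p\ge0$,

$$\frac1{2M}\operatorname{tr}S[K_M]^p\longrightarrow\frac1{2T}\int_0^T\operatorname{tr}S[a(\cdot-s)]^p\,ds.\tag{B.2}$$

Next, let $a$ run through Fejér kernels of mass $\chi$. For $0<s<T$, the solution operator for $a(\cdot-s)$ tends to

$$\Phi=H(T-s)\operatorname{diag}(e^{-\chi},e^\chi)H(s).$$

To see this, remove the diagonal of $\mathcal H$ by an integrating factor. The remaining coefficients then converge boundedly almost everywhere.

This $\Phi$ has determinant $1$, and its diagonal entries are

$$\Phi_{11},\ \Phi_{22}=\cosh\chi\cosh T\mp\sinh\chi\cosh(T-2s).$$

Hence $\Phi_{11}\Phi_{22}\ge\cosh^2T$, and (B.1) has the eigenvalues

$$\mu_\pm(s)=\frac{1\pm\mathrm i\sqrt{\Phi_{11}\Phi_{22}-1}}{\Phi_{22}}\in\mathcal B.$$

They are symmetric about $s=T/2$, and their real part increases strictly on $[0,T/2]$. They thus trace two disjoint arcs $\Gamma_\pm$, each a graph over a real interval, with left endpoints $\mu_\pm(0)=\mu_\pm$.

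**From moments to eigenvalues.** Let $\nu_*$ be the distribution of $\mu_\pm(s)$ for uniform $s$ and a uniform sign. Take weak limits of the normalized eigenvalue counting measures of $S[K_M]$, first in $M$ and then along the Fejér kernels. By (B.2) and dominated convergence, we obtain a probability measure $\nu$ on $\mathcal E$ with

$$\int\mu^p\,d\nu=\int\mu^p\,d\nu_*\qquad\text{for all }p\ge0.$$

The logarithmic potentials of $\nu$ and $\nu_*$ therefore agree outside the unit disk. By harmonic continuation, they agree on the connected set $\mathbb C\setminus\mathcal B$.

Suppose $\mu_+\notin\mathcal E$. Choose an open rectangle $O$ centered at $\mu_+$ that misses $\mathcal E$ and $\Gamma_-$. Make it narrow enough that $\Gamma_+$ leaves it through its right side. Then $O\setminus\Gamma_+$ is connected and meets $\mathbb C\setminus\mathcal B$, and both potentials are harmonic on it. They thus agree almost everywhere in $O$. Taking distributional Laplacians gives $\nu_*(O)=\nu(O)=0$, which is false. The same argument applies to $\mu_-$. ∎

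## Appendix C. Proof of Theorem 3.5

By (2.3), $AQU=U\Theta$ with $\Theta=\sum_jc_j(I-G_jS_n)^{-1}$, where $G_j$ is given by Lemma 3.1. Take $\gamma=1$ and a scalar $K=\sigma\ge0$.

As in Appendix B, $G_jS_n$ converges to a $2\times2$ matrix $Y_j(\sigma)$ that is continuous in $\sigma$. Theorems 2.3 and 3.2, with $\beta_{m_j}\le\pi/2$, keep the eigenvalues of $G_jS_n$ away from $1$. Hence $\Theta$ converges to the continuous family

$$\Theta(\sigma)=\sum_jc_j\bigl(I-Y_j(\sigma)\bigr)^{-1}.$$

**The two ends of the family.** With $\omega=\sqrt{1+\sigma^2}$, we have $\Phi=\cosh(\omega T)I+\omega^{-1}\sinh(\omega T)\mathcal H$ and $\det\Phi=1$. Formula (B.1) then shows that $S[\sigma]\to0$ as $\sigma\to\infty$, so $\Theta(\infty)=I$.

At $\sigma=0$, all endpoint maps are rotations, so $\det Y_j(0)=1$. For a $2\times2$ matrix $Y$ with determinant $1$,

$$\operatorname{tr}(I-Y)^{-1}=\frac{2-\operatorname{tr}Y}{1-\operatorname{tr}Y+\det Y}=1.$$

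Therefore $\operatorname{tr}\Theta(0)=1$.

Let $\Omega$ be the union of the spectra of $\Theta(\sigma)$ for $0\le\sigma\le\infty$. It consists of two continuous paths that end at $1$. So $\Omega$ is compact and connected, it contains $1$, and its convex hull contains $\frac12$. By Lemma D.3(b), it suffices to prove that its convergence factor $r=\operatorname{cf}(\Omega)$ is at least $3-2\sqrt2$.

**A distortion bound.** We use Grunsky's theorem [5, Section 10.9]: if $f$ is univalent on the unit disk with $f(0)=0$ and $f'(0)=1$, then

$$\Bigl|\log\frac{f(z)}z+\log(1-|z|^2)\Bigr|\le\log\frac{1+|z|}{1-|z|}.$$

Suppose $r<3-2\sqrt2$. Let $\psi(z)=a/z+O(1)$ map the unit disk conformally onto the component of the complement of $\Omega$ that contains $\infty$. Then $\psi(z_0)=0$ for some $z_0$ with $|z_0|=r$.

For $\theta\in\Omega$, apply Grunsky's theorem to $f=a/(\psi-\theta)$ at $z_0$. Since $f(z_0)=-a/\theta$, we find

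$$\Omega\subset\{\theta_0e^\zeta:|\zeta|\le\delta\},\qquad\theta_0=-\frac{a(1-r^2)}{z_0},\qquad\delta=\log\frac{1+r}{1-r}<\frac12\log2.$$

The exponential maps disks of radius at most $1$ onto convex sets. The set on the right thus contains both $1$ and $\frac12$. But the moduli of any two of its points have ratio at most $e^{2\delta}<2$, a contradiction. ∎

## Appendix D. Proofs of auxiliary lemmas

The eigenvalue statement in the first lemma is classical; see [20]. We also need the resolvent bound.

**Lemma D.1** (Products of sectorial matrices). *Let $N$ be $\beta$-sectorial and $N'$ be $\beta'$-sectorial, with $\beta+\beta'\le\phi<\pi$. Every eigenvalue $w$ of $N'N$ satisfies $|\arg w|\le\phi$. If $\|N\|,\|N'\|\le1$, then $\|(w-N'N)^{-1}\|$ is bounded on each compact subset of $\mathbb C\setminus\Sigma_\phi$, by a constant depending only on that subset and on $\phi$.*

*Proof.* The products $N'N$ and $NN'$ have the same eigenvalues, and

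$$(w-N'N)^{-1}=w^{-1}\bigl(I+N'(w-NN')^{-1}N\bigr).$$

We may therefore assume $\beta\le\phi/2$. With $H=(N+N^*)/2\succeq0$, sectoriality gives $N=H^{1/2}(I+\mathrm iC)H^{1/2}$ for a Hermitian $C$ with $\|C\|\le\tan\beta$. Hence

$$\|Nv\|^2\le\|N\|\sec^2(\phi/2)\,|v^*Nv|.$$

Let $\delta=|\arg w|-\phi>0$, $f=(w-N'N)v$, and $u=Nv$. Then $u^*f=w\,u^*v-u^*N'u$. When both terms on the right are nonzero, the angle between them is at least $\delta$. In all cases,

$$\|u\|\|f\|\ge\sin(\delta/2)\,|w|\,|v^*Nv|.$$

Combining the last two inequalities with $|w|\|v\|\le\|f\|+\|N'\|\|u\|$ gives

$$\|v\|\le\frac1{|w|}\Bigl(1+\frac{\|N\|\|N'\|\sec^2(\phi/2)}{|w|\sin(\delta/2)}\Bigr)\|f\|.$$

This proves the first claim. For contractions and $|w|>1$, we also have the resolvent bound $1/(|w|-1)$. Near each point outside $\Sigma_\phi$, one of these two bounds holds uniformly. ∎

Let $\Omega$ be a *continuum*, meaning a compact connected set with more than one point. Let $\mathcal G_\Omega$ be the Green function of the unbounded component of its complement, with pole at infinity, extended by zero. The *convergence factor* of $\Omega$ is $\operatorname{cf}(\Omega)=e^{-\mathcal G_\Omega(0)}$.

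The exterior conformal map of a circular sector is known [4]. We derive the form that we need.

**Lemma D.2** (Convergence factors). *We have $\operatorname{cf}(\mathcal S_\phi)=F(\phi)$ and $\operatorname{cf}(\mathcal C_\beta)=F(2\beta)^{1/2}$. The function $F$ is continuous and increasing on $[0,\pi)$.*

*Proof.* Green functions are symmetric and invariant under Möbius maps. Therefore

$$\mathcal G_{\mathcal S_\phi}(0)=\mathcal G_{\Sigma_\phi}(-1),\qquad\mathcal G_{\mathcal C_\beta}(0)=\mathcal G_{\mathcal B_\beta}(1)=\tfrac12\mathcal G_{\Sigma_{2\beta}}(-1).$$

The last equality holds because $\mathcal B_\beta$ is the preimage of $\Sigma_{2\beta}$ under $\mu\mapsto-\mu^2$. It remains to show that $e^{-\mathcal G_{\Sigma_\phi}(-1)}=F(\phi)$. For $\phi=0$, this follows from the Joukowski map.

For $\phi>0$, the map $w\mapsto\log(-w)$ takes the lower half of the exterior of $\Sigma_\phi$ onto the polygon

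$$\{0<\operatorname{Im}z<c\pi\}\cup\{\operatorname{Re}z>0,\ 0<\operatorname{Im}z<\pi\}.$$

The function

$$h(v)=\log\frac{1+v}{1-v}+c\log\frac{v-c}{v+c}$$

maps the first quadrant conformally onto this polygon. Indeed,

$$\frac{dh}{d(v^2)}=\frac{(1-c^2)v}{(1-v^2)(v^2-c^2)}$$

has Schwarz–Christoffel form. The intervals $(0,c)$, $(c,1)$, $(1,\infty)$, and $\mathrm i(0,\infty)$ map monotonically onto the sides $c\pi\mathrm i+(-\infty,0)$, $\mathbb R$, $\pi\mathrm i+(0,\infty)$, and $\mathrm i(c\pi,\pi)$.

Put $t=\sqrt{(v^2-c^2)/(1-c^2)}$. By reflection, $w=-e^{h}$ extends to a conformal map from $\operatorname{Re}t>0$ onto the exterior of $\Sigma_\phi$, with $t=1$ mapped to infinity. The Green function is thus $\log|(1+t)/(1-t)|$. The point $w=-1$ corresponds to the unique zero of $h$ in $(c,1)$, which gives (2.6).

Continuity on $(0,\pi)$ follows from this formula. Monotonicity, and continuity at $0$, follow from monotone convergence of Green functions for nested domains [18, Section 4.4]. ∎

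**Lemma D.3** (GMRES bounds). *Let $\Omega$ be a continuum.*

(a) *If $\operatorname{cf}(\Omega)<\rho<1$, there are a closed curve $\Gamma$ avoiding $\Omega\cup\{0\}$ and a constant $C$ such that every matrix $\Theta$ with spectrum in $\Omega$ satisfies*

$$\min_{p\in\mathbb P_k}\|p(\Theta)\|\le C\rho^k\max_{\theta\in\Gamma}\|(\theta-\Theta)^{-1}\|\qquad\text{for all }k.$$

(b) *Let $\mathcal K$ be $\mathcal K_{\rm d}$ or $\mathcal K_{\rm s}$, and let $Q$ be any of the preconditioners above, with $AQU=U\Theta$. Suppose every point of $\partial\Omega$ is a limit, as $\tau\to0$, of eigenvalues of $\Theta$ for matrices in $\mathcal K$. Then*

$$\liminf_{\tau\to0}e_k(Q,\mathcal K)\ge\operatorname{cf}(\Omega)^k.$$

*Proof.* We use two results of Bernstein and Walsh [18, Theorems 5.5.7 and 6.3.1]; see also [19]. First, $\max_\Omega|p|\ge\operatorname{cf}(\Omega)^k$ for all $p\in\mathbb P_k$. Second, if $\operatorname{cf}(\Omega)<\rho<1$, then polynomials of degree $k$ approximate $1/z$ on $\Omega$ with error $O(\rho^k)$.

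For (a), let $\Gamma$ be the level curve $\mathcal G_\Omega=\varepsilon$, where $\varepsilon>0$ and $e^\varepsilon\operatorname{cf}(\Omega)<\rho$. Its closed interior has convergence factor $e^\varepsilon\operatorname{cf}(\Omega)$. Approximating $1/z$ there by $q_{k-1}$ gives polynomials $p_k=1-zq_{k-1}\in\mathbb P_k$ of size $O(\rho^k)$ on $\Gamma$. Cauchy's integral formula for $p_k(\Theta)$ proves the claim.

For (b), take a finite set $\Delta\subset\partial\Omega$ with more than $k$ points. Approximate it by a set $\Delta_\tau$ of eigenvalues, and let $K$ be the direct sum of the corresponding matrices. The chosen eigenvectors lie in different summands and are therefore orthogonal. So $\Theta$ restricts to a normal matrix with spectrum $\Delta_\tau$.

For a normal matrix, the worst-case relative GMRES residual equals the polynomial minimax value on its spectrum [9]. Hence

$$e_k(Q,\mathcal K)\ge\min_{p\in\mathbb P_k}\max_{\Delta_\tau}|p|.$$

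Let $\tau\to0$, and then let $\Delta$ increase to a dense subset of $\partial\Omega$. The minimizers are bounded by $1$ at $k+1$ separated points, so they have convergent subsequences in both limits. We obtain the lower bound $\min_p\max_{\partial\Omega}|p|$. By the maximum principle and the first result above, this is at least $\operatorname{cf}(\Omega)^k$. ∎

## References

1. P. Bougerol, *Kalman filtering with random coefficients and contractions*, SIAM J. Control Optim. 31 (1993).
2. A. Bouillon, G. Samaey, and K. Meerbergen, *On generalized preconditioners for time-parallel parabolic optimal control*, SIAM J. Sci. Comput. 46 (2024), A2298–A2323; arXiv:2302.06406.
3. R. H. Chan and K.-P. Ng, *Toeplitz preconditioners for Hermitian Toeplitz systems*, Linear Algebra Appl. 190 (1993).
4. J. P. Coleman and R. A. Smith, *The Faber polynomials for circular sectors*, Math. Comp. 49 (1987).
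5. P. L. Duren, *Univalent Functions*, Springer, 1983.
6. P. Y. Fung and S. Y. Hon, *Block ω-circulant preconditioners for parabolic optimal control problems*, SIAM J. Matrix Anal. Appl. 45 (2024), 2263–2286.
7. P. Y. Fung and S. Y. Hon, *A diagonalization-based preconditioner for Crank–Nicolson discretized parabolic optimal control problems*, arXiv:2612.23987 (2026).
8. G. Garai, *Continuous two-sided ParaDiag convergence for parabolic optimal control*, arXiv:2612.17431 (2026).
9. A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput. 15 (1994); W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, same volume.
10. M. Hanke and J. G. Nagy, *Toeplitz approximate inverse preconditioner for banded Toeplitz matrices*, Numer. Algorithms 7 (1994).
11. B. Heinzelreiter and J. W. Pearson, *Diagonalization-based parallel-in-time preconditioners for instationary fluid flow control problems*, arXiv:2405.18964 (2024).
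12. S. Y. Hon, P. Y. Fung, and X.-L. Lin, *An optimal diagonalization-based preconditioner for parabolic optimal control problems*, SIAM J. Matrix Anal. Appl. 47 (2026), 214–243.
13. J. S. Howland, *Stationary scattering theory for time-dependent Hamiltonians*, Math. Ann. 207 (1974).
14. D. Kressner, S. Massei, and J. Zhu, *Improved ParaDiag via low-rank updates and interpolation*, Numer. Math. 155 (2023); arXiv:2204.03073.
15. X.-L. Lin and S.-L. Wu, *A parallel-in-time preconditioner for Crank–Nicolson discretization of a parabolic optimal control problem*, J. Comput. Appl. Math. 451 (2024), 116106.
16. C. Liverani and M. P. Wojtkowski, *Ergodicity in Hamiltonian systems*, Dynamics Reported 4 (1995).
17. J. W. Pearson, M. Stoll, and A. J. Wathen, *Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl. 33 (2012).
18. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
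19. E. B. Saff, *Logarithmic potential theory with applications to approximation theory*, Surv. Approx. Theory 5 (2010).
20. H. Wielandt, *On the eigenvalues of A + B and AB*, J. Res. Nat. Bur. Standards Sect. B 77 (1973).
21. S.-L. Wu and T. Zhou, *Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems*, ESAIM Control Optim. Calc. Var. 26 (2020), 88.
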